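\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\KL}{KL}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ot}{\widetilde O}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{\Large Submodular Data Summarization\\ Without Pairwise Benefits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\frenchspacing
\maketitle

\begin{abstract}
Summarizing a dataset with the facility location objective appears to require the benefit between every pair of items. Nearest neighbor sparsification shows that most of these benefits can be discarded, but not how to find the rest in subquadratic time. We prove that, for every nonnegative benefit matrix, $\Ot(k)$ nonadaptive matrix-vector products determine the value of every set of size $k$ to within $1\pm\varepsilon$ and yield a $1-1/e-\varepsilon$ approximation. We also prove that $\Omega(k/\log n)$ products are necessary for any constant factor. We then obtain worst case running times for three standard families of benefits. Dot products take $\Ot(k)$ times the input size. Gaussian and other radial kernels take $dn^{1+o(1)}(k+n^{1/5}\sqrt k)$ time in dimension $d$. Personalized PageRank takes $\Ot(n)$ random walk steps, for all $k$ at once. Under the Hitting Set Conjecture, the dependence on $n$ and $k$ is optimal for dot products, and for the Gaussian kernel when $k\ge n^{2/5}$.
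\end{abstract}

\section{Introduction}

An instance of the facility location problem consists of a set $V$ of $n$ candidates, a set $I$ of $m$ clients, a budget $k$, and a nonnegative \emph{benefit} matrix $C\in\mathbb R^{I\times V}$. We look for a set $A\subseteq V$ of at most $k$ columns that maximizes
\[
F(A)=\sum_{i\in I}\max_{v\in A}C_{iv},\qquad F(\emptyset)=0,
\]
and we write $\OPT$ for the maximum. In data summarization, $I=V$ is the dataset, $C_{iv}$ is a similarity, and $A$ is the summary.

The function $F$ is monotone and submodular, so the greedy algorithm achieves a $1-1/e$ approximation \cite{nwf}, and a better constant is NP-hard \cite{feige}. The open issue is the running time. The input is normally a list of feature vectors or a graph, and $C$ is much larger than this input. Even stochastic greedy \cite{lazier} evaluates $\Omega(mn)$ benefits. The cost of forming $C$ is still cited as the drawback of this objective on large datasets \cite{bilmes}.

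Following Wei et al.~\cite{wei}, Lindgren, Wu, and Dimakis \cite{lwd} proved that it is enough to keep the $\Ot(n/(\varepsilon k))$ largest entries of each row. They found these entries with locality sensitive hashing (LSH) for dot products and with random walks for personalized PageRank (PPR), and reported large speedups. Their theorems bound the loss in quality but not the cost of the search, and they note that the LSH step has no worst case time bound. This leaves the question that motivates sparsification: how quickly can the greedy guarantee be obtained when all of the work is counted?

\textbf{Our Contributions:} We answer this question for matrices that are accessed through multiplication, and then for the dot product, kernel, and PageRank benefits considered in \cite{lwd}.
\begin{itemize}
\item For \emph{every} nonnegative $C$, facility location reduces to $\Ot(k)$ matrix-vector products followed by small coverage problems (Theorem~\ref{main}). The algorithm computes no nearest neighbors and reads no individual entry of $C$. For dot products it takes $\Ot(k)$ times the size of the input.
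\item This number of products is optimal up to logarithmic factors (Theorem~\ref{lower}). The lower bound is unconditional and allows adaptive queries with exact real answers.
\item For PPR on any directed graph, $\Ot(n)$ random walk steps produce a matrix with $\Ot(n)$ nonzero entries that preserves $F$ to within $1\pm\varepsilon$ on \emph{all} $2^n$ sets (Theorem~\ref{ppr}).
\item For the Gaussian, Laplacian, Mat\'ern, and rational quadratic kernels, with any bandwidth and in any dimension, we obtain truly subquadratic time whenever $k\le n^{1-\Omega(1)}$ (Theorem~\ref{kernel}).
\item For dot products and the Gaussian kernel, a constant factor approximation in time polynomially below $nk$ would refute the Hitting Set Conjecture (Proposition~\ref{hs}).
\end{itemize}

\begin{table}[h]
\caption{\footnotesize The cost of a $1-1/e-\varepsilon$ approximation when $m=n$, for constant $\varepsilon$ and constant restart probability. The baselines read the whole matrix or, for PPR, estimate all entries above the fixed threshold $\Theta(k/n)$. Starred bounds are conditional and hold for $k=n^\gamma$ with $0<\gamma<1$.}
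\label{summary}
\centering\footnotesize
\begin{tabular}{llll}
\toprule
Benefits & Baseline & This paper & Lower bound\\
\midrule
Arbitrary (number of products) & $n$ & $\Ot(k)$ & $\Omega(k/\log n)$\\
Dot product in $\mathbb R^d$ & $\Ot(n^2d)$ & $\Ot(nkd)$ & $(nk)^{1-o(1)}$ $^*$\\
Gaussian kernel in $\mathbb R^d$ & $\Ot(n^2d)$ & $dn^{1+o(1)}(k+n^{1/5}\sqrt k)$ & $(nk)^{1-o(1)}$ $^*$\\
Personalized PageRank & $\Ot(n^2/k)$ & $\Ot(n)$, for all $k$ at once & $n$, for all $k$ at once\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{summary} collects the bounds. For kernels with $k<n^{2/5}$ our upper and lower bounds do not meet. We have not optimized the dependence on $\varepsilon$, and we report no experiments.

Throughout, $1/n\le\varepsilon\le1/2$. The notation $\Ot$ hides factors polylogarithmic in $m$ and $n$, and high probability means $1-O(1/n)$. Arithmetic on real numbers, hashing, and sampling from standard distributions have unit cost.

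\section{Related Work}

A common way to avoid forming $C$ is to sample its rows uniformly \cite{sieve}. The standard analysis needs about $k\cdot m\max_{i,v}C_{iv}/\OPT$ rows. This is effective when a typical client receives close to the largest benefit in the matrix. For narrow kernels and for PPR, $\OPT$ can be $O(k)$, and then nothing is saved. If $C$ has rank $d$, one can instead sample $\Ot(kd)$ rows by their $\ell_1$ Lewis weights \cite{lewis}. Reading those rows costs a factor of $d$ more than our algorithm, and saves nothing for sparse features of high dimension. General sparsifiers for sums of monotone submodular functions keep $\Ot(n)$ rows (see \cite{bao} and its references), which does not help when $m=n$.

Near-linear time is known under stronger forms of access. Bateni, Esfandiari, and Mirrokni \cite{bem} build a sketch of size $\Ot(n)$ from the lists of sets that cover each element, and extend it to weighted benefits. Cohen \cite{cohen} computes an approximate greedy sequence from two oracles, one of which lists each row in sorted order. For geometric data, such access is the nearest neighbor problem that we wish to avoid. The sampling rule of Section~\ref{sec-threshold} is the one in \cite{cohen}, and it has its roots in threshold and priority sampling \cite{dlt}. What we add there is its consequence for all sets under PPR, and algorithms that find the sampled entries.

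Scaling by heavy-tailed random variables is a standard device in norm estimation. It underlies stable sketches \cite{indyk}, max-stable sketches \cite{stoev}, and precision sampling \cite{ako}, which is the technique closest to Theorem~\ref{main}. For unweighted coverage, Ene et al.~\cite{ene} give a linear sketch with $\Ot(n)$ measurements. Theorem~\ref{lower} shows that real-valued benefits need nearly $k$ times as many. Its proof handles adaptivity by the method of Arias-Castro, Cand\`es, and Davenport \cite{acd}.

\subsection{Kernel Sums, Hashing, and Random Walks}

When $k=1$, facility location asks for the largest column sum. For kernels this is a density estimation problem \cite{cs}. The data structure of Charikar et al.~\cite{ckns} solves it for the Gaussian kernel in time $dn^{1.173+o(1)}$, slightly better than Theorem~\ref{kernel} in that case. We borrow their idea of charging hash collisions to the total kernel mass. Our search procedure is a version of asymmetric locality sensitive filtering \cite{alrw,christiani}, with the blockwise dimension reduction of \cite{ai}. We know of no earlier subquadratic $1-1/e-\varepsilon$ guarantee for high dimensional kernels that holds for every $k\le n^{1-\Omega(1)}$.

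For PPR the column sums are the ordinary PageRank scores, up to scaling. They can be estimated with $\Ot(n)$ walks \cite{avrachenkov}. Borgs et al.~\cite{borgs} find the large ones by estimating different rows to different precisions. Theorem~\ref{ppr} shows that a similar allocation of effort recovers the entire set function.

Proposition~\ref{hs} combines the gap construction of Rubinstein \cite{rubinstein} with a peeling argument of the kind that Rohatgi \cite{rohatgi} used for the earth mover distance.

\section{Guarantees for Sparsification by Matrix-Vector Products}

Let $\Pi$ be a $w\times m$ matrix with independent entries $\Pi_{ji}=1/u_{ji}$, where $u_{ji}$ is uniform on $(0,1]$, and let $Y=\Pi C$. Each row of $Y$ costs one product of a vector with $C$. Given a level $L$, say that column $v$ \emph{covers} row $j$ if $Y_{jv}\ge L$. Our algorithm solves this unweighted coverage problem for a few values of $L$ and keeps the best answer. Algorithm~\ref{algo} in the appendix gives pseudocode.

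\begin{theorem}\label{main}
There is a value $w=O(\varepsilon^{-3}k\log n\log(m/\varepsilon))$ such that, for every nonnegative $C$, the following hold with probability at least $1-1/n$.
\begin{enumerate}
\item[(a)] For all sets $A$ with $|A|\le k$, a $1\pm\varepsilon$ approximation of $F(A)$ can be computed from $Y$.
\item[(b)] Given $Y$ and the column sums of $C$, any $\rho$-approximation algorithm for maximum coverage yields a set $A$ with $|A|\le k$ and $F(A)\ge(\rho-\varepsilon)\OPT$. It is called $\lceil\log_2k\rceil+1$ times, on instances with $n$ sets and $w$ elements.
\end{enumerate}
In particular, a $1-1/e-\varepsilon$ approximation takes $w+1$ nonadaptive products and $\Ot((m+n)w)$ additional time.
\end{theorem}

\begin{proof}[Proof Sketch]
Fix $A$ and let $b_i=\max_{v\in A}C_{iv}$. Since $C$ is nonnegative,
\begin{equation}\label{sandwich}
\max_i\frac{b_i}{u_{ji}}\ \le\ \max_{v\in A}Y_{jv}\ \le\ \sum_i\frac{b_i}{u_{ji}}.
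\end{equation}
When a sum of such heavy-tailed terms is large, a single term is almost always responsible. For $L$ somewhat larger than $F(A)$, both outer quantities therefore exceed $L$ with probability close to $F(A)/L$. So the number of rows that $A$ covers is nearly proportional to $F(A)$, and $\Ot(k)$ rows support a union bound over all $A$. The appendix contains the details.
\end{proof}

The theorem applies to any benefit matrix that can be multiplied quickly.

\begin{corollary}\label{cor}
With high probability, a $1-1/e-\varepsilon$ approximation can be found in time $\Ot(\varepsilon^{-3}k(m+n+S))$, where
\begin{itemize}
\item $S=\nnz(X)+\nnz(Z)$, if $C=XZ^T$ is a nonnegative matrix of dot products;
\item $S=\ell(n+\nnz(G))$, if $C$ is a nonnegative matrix given as a polynomial of degree $\ell$ in an $n\times n$ matrix $G$;
\item $S=n\log n$, if $I=V$ is a grid of fixed dimension and $C_{iv}\ge0$ depends only on $i-v$.
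\end{itemize}
\end{corollary}

Here $\nnz$ counts nonzero entries. In each case one product takes $O(m+n+S)$ time, using the fast Fourier transform in the last.

One might hope to remove the factor $k$ by choosing the vectors adaptively, or by also reading selected entries. Neither helps. A \emph{linear measurement} of $C$ is the exact value of $\sum_{i,v}W_{iv}C_{iv}$ for a real matrix $W$ of the algorithm's choice.

\begin{theorem}\label{lower}
Let $0<\rho\le1$ and $k\le\min\{m,\rho n/16\}$. Suppose that a randomized algorithm makes at most $s$ adaptive linear measurements and, for every nonnegative $C$, returns a $\rho$-approximation with probability at least $2/3$. Then
\[
s\ge\frac{\rho^4nk}{2^{16}\ln n}.
\]
An algorithm that uses products $y^TC$ and $Cy$ must use $\Omega(\rho^4k/\log n)$ of them.
\end{theorem}

In the hard instance, about half of $k$ rows each contain one valuable entry, hidden in Gaussian noise. A good solution must locate a constant fraction of these entries.

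\section{Guarantees for Random Threshold Sparsification}\label{sec-threshold}

Theorem~\ref{main} does not finish the job for the other two families of benefits. No near-linear multiplication algorithm is known for high dimensional Gaussian kernels, and for PPR we will remove the factor $k$ altogether. For both we use a single heavy-tailed scaling of the rows and search for the entries that it makes large. Equivalently, each row gets its own random threshold. From now on $I=V$.

\begin{definition}
In \emph{random threshold sparsification at scale $T$}, each row $i$ draws $\theta_i$ independently and uniformly from $\{T/n,2T/n,\dots,T\}$. An entry $c$ of that row is replaced by $\psi_i(c)$, where $\psi_i(c)=\max\{c,T\}$ if $c\ge\theta_i$ and $\psi_i(c)=0$ otherwise.
\end{definition}

With one fixed threshold, the guarantee in \cite{lwd} depends on the data and is at most $1/2$. Random thresholds lose almost nothing, and they tolerate errors in the entries.

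\begin{lemma}\label{threshold}
Let $\beta>0$, $0<\delta\le1/4$, and $T=\delta^2\beta/(12\ln n)$. With probability at least $1-8n^{-3}$ over the thresholds, the following holds for every matrix $\widehat C$ whose entries satisfy $|\widehat C_{iv}-C_{iv}|\le\delta\max\{C_{iv},\theta_i\}$. The facility location function $\widehat F$ of the matrix $(\psi_i(\widehat C_{iv}))$ satisfies
\[
|\widehat F(A)-F(A)|\le4\delta\max\{F(A),\beta|A|\}\qquad\text{for all }A\subseteq V.
\]
\end{lemma}

We optimize $\widehat F$ by the decreasing threshold version of greedy \cite{bv} (see also \cite[Lemma 2.2]{cohen}). In $O(\varepsilon^{-1}\log(n/\varepsilon))$ passes over the nonzero entries, it produces an ordering of $V$ in which every prefix is a $1-1/e-\varepsilon$ approximation for its length.

We first apply the lemma to PPR. Here $C_{iv}$ is the probability that a random walk from $i$, which stops with probability $\alpha$ before each step, ends at $v$. The graph may be directed and weighted.

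\begin{theorem}\label{ppr}
For PPR benefits, with high probability, $O(n\log^3n/(\alpha\varepsilon^4))$ random walks produce a matrix with $O(n\log^2n/(\alpha\varepsilon^2))$ nonzero entries whose facility location function satisfies
\[
(1-\varepsilon)F(A)\le\widehat F(A)\le(1+\varepsilon)F(A)\qquad\text{for all }A\subseteq V.
\]
If a step of a walk takes constant time, then in time $\Ot(n/(\alpha^2\varepsilon^4))$ we can rank the vertices so that, for every $k$, the first $k$ form a $1-1/e-\varepsilon$ approximation.
\end{theorem}

Since all sets are preserved, the same matrix can be used under matroid, knapsack, or any other constraints. The experiments in \cite{lwd} found facility location summaries to be more diverse than the vertices of largest PageRank. For constant $\alpha$ and $\varepsilon$, the theorem shows that the two rankings have the same cost up to logarithmic factors. The proof uses only that the rows of $C$ are distributions that we can sample and that $C_{vv}\ge\alpha$.

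Next we consider kernels $C_{iv}=f(\|x_i-x_v\|_2^2)$ on points $x_1,\dots,x_n\in\mathbb R^d$. Call $f:[0,\infty)\to(0,1]$ \emph{admissible} if it is continuous, log-convex, differentiable on $(0,\infty)$, and strictly decreasing from $f(0)=1$ to $0$. We assume that $f$, $f'$, and $f^{-1}$ can be evaluated at unit cost. Every mixture of functions $e^{-bs}$ with $b>0$ is admissible. By Schoenberg's theorem \cite{schoenberg}, this covers every normalized continuous radial kernel that vanishes at infinity and is positive definite in all dimensions.

\begin{theorem}\label{kernel}
For every admissible kernel and every set of $n$ points in $\mathbb R^d$, a $1-1/e-\varepsilon$ approximation can be found with probability $1-o(1)$ in time
\[
\varepsilon^{-3}\,d\,n^{1+o(1)}\big(k+n^{1/5}\sqrt k\big).
\]
The $o(1)$ terms depend only on $n$.
\end{theorem}

\begin{proof}[Proof Sketch]
The difficulty with LSH is that many pairs just below the threshold may collide. We use filters under which a pair of benefit $c$ collides about $c/\tau$ times when we search at threshold $\tau$. A row is searched at threshold $\tau$ with probability about $\tau/T$, so each scale has about $\sum_{i,v}C_{iv}/T$ collisions. The average column sum is at most $\OPT$, which lets us take $T$ large enough to make this $\Ot(nk)$. Since there are fewer queries than columns, we place more of the hashing work on the queries. This suffices for $k\ge n^{2/5}$. For smaller $k$ we use coarser filters and accept more collisions.
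\end{proof}

Finally we show that geometry is unlikely to remove the factor $k$. The \emph{Hitting Set Conjecture} \cite{avw} concerns two lists of $N$ subsets of a universe of size $c\log N$. It asserts that there is no $\eta>0$ such that, for every constant $c$, one can decide in time $O(N^{2-\eta})$ whether some set in the first list intersects every set in the second. We use it for randomized algorithms, in the same machine model as above.

\begin{proposition}\label{hs}
Fix $\gamma,\rho,\delta\in(0,1)$ and let $k=\lfloor n^\gamma\rfloor$. Suppose that a $\rho$-approximate summary of $n$ points in $\mathbb R^d$ can be found with probability $2/3$ in time $n^{1+\gamma-\delta}d^{O(1)}$, either for dot products of nonnegative unit vectors or for the Gaussian kernel. Then the Hitting Set Conjecture is false.
\end{proposition}

Several other fine-grained hypotheses were recently refuted \cite{cmz,fischer}, so the proposition is best read as a reduction. None of our other results depends on a conjecture.

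\section{Appendix: Additional Figures}

\begin{algorithm}[H]
\begin{algorithmic}
\State Input: multiplication access to $C$, budget $k$, integers $r\le w$
\State draw $\Pi\in\mathbb R^{w\times m}$ with independent entries $1/u$, where $u$ is uniform on $(0,1]$
\State $Y\gets\Pi C$, \quad $\Lambda\gets\max_v(\mathbf 1^TC)_v$, \quad $p\gets r/w$
\State define $Q(A)$ as the $r$th largest of the $w$ numbers $\max_{v\in A}Y_{jv}$
\For{$h=0,\dots,\lceil\log_2k\rceil$}
  \State $L\gets2^h\Lambda/p$
  \State $A_h\gets$ a solution of maximum $k$-coverage on the sets $\{j:Y_{jv}\ge L\}$, $v\in V$
\EndFor
\State return the set $A_h$ with the largest $Q(A_h)$
\end{algorithmic}
\caption{Facility location from matrix-vector products}
\label{algo}
\end{algorithm}

\section{Appendix: Full Proofs}

We use the Chernoff bound in the following form. If $X$ is a sum of independent random variables in $[0,1]$, $\E X\le\mu$, and $0<\delta\le1$, then
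\begin{equation}\label{chernoff}
\prob(|X-\E X|>\delta\mu)\le2e^{-\delta^2\mu/3}.
\end{equation}

\subsection{Proof of Theorem \ref{main}}

The next lemma compares the two ends of \eqref{sandwich}. We prove it in Section~\ref{sec-jump}.

\begin{lemma}\label{jump}
Let $b_1,\dots,b_m\ge0$ and $L>0$, and let $u_1,\dots,u_m$ be independent and uniform on $(0,1]$. Put $\phi=\sum_ib_i/L$ and $\Delta=\phi\ln(em/\phi)$. If $0<\phi\le1$ and $\Delta\le1/2$, then
\[
\phi(1-\Delta)\le\prob\Big(\max_i\frac{b_i}{u_i}\ge L\Big)\le\prob\Big(\sum_i\frac{b_i}{u_i}\ge L\Big)\le\phi(1+123\Delta).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $C\ne0$. Let $\delta=\varepsilon/20$. The function $\phi\ln(em/\phi)$ is increasing on $(0,1]$, so there is $p_0=\Theta(\delta/\ln(m/\delta))$ such that $123\,\phi\ln(em/\phi)\le\delta$ for all $\phi\le2p_0$. Run Algorithm~\ref{algo} with
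\[
r=\lceil9\delta^{-2}(k+4)\ln n\rceil,\qquad w=\lceil r/p_0\rceil,\qquad p=r/w\le p_0.
\]

Let $N_L(A)$ be the number of rows that $A$ covers at level $L$. Fix $A$ and $L$ with $0<F(A)\le2pL$. By \eqref{sandwich} and Lemma~\ref{jump}, the rows are covered independently, each with probability $(1\pm\delta)F(A)/L$. Hence $\E N_L(A)$ is within $2\delta r$ of $wF(A)/L$ and is at most $3r$. Applying \eqref{chernoff} with $\mu=3r$ and accuracy $\delta/3$, we get
\begin{equation}\label{count}
|N_L(A)-wF(A)/L|\le3\delta r
\end{equation}
except with probability $2e^{-\delta^2r/9}\le2n^{-k-4}$.

Since $\Lambda\le\OPT\le k\Lambda$, the algorithm tries a level $L^*$ with $\OPT\le pL^*<2\,\OPT$. For each $A$ with $|A|\le k$ and $F(A)>0$, we require \eqref{count} at the three levels
\[
L^*,\qquad L_+=\frac{F(A)}{p(1+4\delta)},\qquad L_-=\frac{F(A)}{p(1-4\delta)}.
\]
These do not depend on $\Pi$. There are at most $n^k$ such sets, so the total failure probability is at most $6n^{-4}\le1/n$. Sets with $F(A)=0$ have $N_L(A)=Q(A)=0$ and need no estimate.

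(a) By \eqref{count}, $N_{L_+}(A)\ge(1+\delta)r$ and $N_{L_-}(A)\le(1-\delta)r$. Thus $L_+\le Q(A)<L_-$, which gives
\begin{equation}\label{estimate}
\frac{F(A)}{1+4\delta}\le pQ(A)\le\frac{F(A)}{1-4\delta}.
\end{equation}
So $pQ(A)$ is a $1\pm\varepsilon$ approximation of $F(A)$.

(b) At level $L^*$, inequality \eqref{count} says that for all $|A|\le k$,
\[
\Big|\frac{L^*}{w}N_{L^*}(A)-F(A)\Big|\le3\delta pL^*\le6\delta\,\OPT.
\]
A $\rho$-approximate maximizer of $N_{L^*}$ therefore has value at least $(\rho-12\delta)\OPT$. By \eqref{estimate}, choosing among the sets $A_h$ according to $Q$ retains a fraction $(1-4\delta)/(1+4\delta)\ge1-8\delta$ of the best value. The output has value at least $(\rho-20\delta)\OPT$.

Finally, greedy solves an unweighted coverage instance in time linear in its size, which is $O(nw)$, and drawing $\Pi$ takes $O(mw)$ time.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

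\begin{proof}
All but $k$ rows will be zero, so we treat $C$ as a $k\times n$ matrix. A product on either side then consists of at most $n$ linear measurements, and the second claim follows from the first.

Let $\sigma=\sqrt{8\ln n}$ and $M=8\sigma/\rho$. Independently for each row $i$, let $z_i=0$ with probability $1/2$, and otherwise let $z_i$ be uniform in $V=\{1,\dots,n\}$. With independent standard normal variables $g_{iv}$, set
\[
C_{iv}=\sigma+g_{iv}+M\cdot\mathbf 1[z_i=v].
\]
If $C$ has a negative entry, we still stop the algorithm after $s$ measurements and have it return at most $k$ columns. Let $A$ be the output and let $H=|\{i:z_i\in A\}|$.

\emph{A correct algorithm makes $H$ large.} With probability at least $1-2/n^2$, every $|g_{iv}|$ is at most $\sigma$. Independently, with probability at least $1/2$, at least $k/2$ of the $z_i$ are nonzero. When both events occur, $C$ is nonnegative, $\OPT\ge Mk/2$, and
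\[
F(A)\le2\sigma k+MH=M(\rho k/4+H).
\]
If the algorithm also succeeds, then $H\ge\rho k/4$. Since $n\ge16$, all three events occur with probability at least $1/4$. Hence $\E H\ge\rho k/16$.

\emph{Few measurements keep $H$ small.} Fix the algorithm's random choices. We may assume that $s\le kn$. By Gram--Schmidt we may also assume that its queries $W^1,\dots,W^s$ are orthonormal. Conditioned on $z$ and on the earlier answers, the answer to $W^t$ is then normal with variance $1$. Changing $z_i$ from $0$ to $v$ shifts its mean by $MW^t_{iv}$.

Let $P_{i,v}$ be the joint law of the answers and of $(z_j)_{j\ne i}$, given $z_i=v$. By the chain rule for relative entropy, and because $\prob(z_i=0)=1/2$,
\[
\KL(P_{i,0}\,\|\,P_{i,v})=\frac{M^2}2\E\Big[\sum_t(W^t_{iv})^2\,\Big|\,z_i=0\Big]\le M^2\E\sum_t(W^t_{iv})^2.
\]
The right side sums to $M^2s$ over all $i$ and $v\in V$. Also $\sum_{v\in V}P_{i,0}(v\in A)\le k$ for each $i$. Pinsker's inequality and Cauchy--Schwarz now give
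\begin{align*}
\E H=\frac1{2n}\sum_{i,v}P_{i,v}(v\in A)
&\le\frac1{2n}\sum_{i,v}\Big(P_{i,0}(v\in A)+\sqrt{\KL(P_{i,0}\,\|\,P_{i,v})/2}\Big)\\
&\le\frac k2\Big(\frac kn+\sqrt{\frac{M^2s}{2kn}}\Big).
\end{align*}
This remains true after averaging over the algorithm's random choices. Comparing the two bounds and using $k/n\le\rho/16$, we get $M^2s/(2kn)\ge\rho^2/256$. Substituting $M^2=512\ln n/\rho^2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{ppr}}

\begin{proof}
A walk stops immediately with probability $\alpha$, so $F(A)\ge\sum_{v\in A}C_{vv}\ge\alpha|A|$. We apply Lemma~\ref{threshold} with $\beta=\alpha$ and $\delta=\varepsilon/4$. Its error bound becomes $\varepsilon F(A)$, so it remains to construct $\widehat C$.

From vertex $i$, run $R_i=\lceil15\ln n/(\delta^2\theta_i)\rceil$ independent walks, and let $\widehat C_{iv}$ be the fraction that end at $v$. By \eqref{chernoff} with $\mu=R_i\max\{C_{iv},\theta_i\}$, this entry has the required accuracy except with probability $2n^{-5}$. A union bound covers all $n^2$ entries, including those that no walk reaches.

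Each row of $\widehat C$ sums to $1$, so at most $1/\theta_i$ entries of row $i$ survive. Write $\theta_i=TJ_i/n$ with $J_i$ uniform in $\{1,\dots,n\}$. The sum $\sum_i1/J_i$ has independent terms in $[0,1]$ and mean at most $1+\ln n$, so by \eqref{chernoff} it is $O(\log n)$ with high probability. Therefore
\[
\sum_i\frac1{\theta_i}=O\Big(\frac{n\log n}T\Big)=O\Big(\frac{n\log^2n}{\alpha\varepsilon^2}\Big),\qquad
\sum_iR_i=O\Big(\frac{n\log^3n}{\alpha\varepsilon^4}\Big).
\]
The walk lengths are independent geometric variables, so with high probability their average is $O(1/\alpha)$. To obtain the ranking, run decreasing threshold greedy on $\widehat F$ and rescale $\varepsilon$ by a constant.
\end{proof}

\subsection{Proof of Theorem \ref{kernel}}

We need a range search whose cost is controlled by a Gaussian kernel sum. It is constructed in Section~\ref{sec-filter}.

\begin{lemma}\label{filter}
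Let $P$ and $X$ be lists of at most $n$ points in $\mathbb R^d$, with $X$ nonempty, and let $0<\ell\le\ln n$. There is an algorithm that reports all pairs $(x,y)\in P\times X$ with $\|x-y\|^2\le\ell$, with probability at least $1-n^{-3}$, in expected time
\[
d\,n^{o(1)}\Big(|X|e^{5\ell/8}+|P|e^{8\ell/5}+\sum_{x\in P,\,y\in X}e^{\ell-\|x-y\|^2}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{kernel}]
\emph{Choosing the scale.} Let $\mu=\frac1n\sum_{i,v}C_{iv}$ be the average column sum. The diagonal of $C$ is $1$, so $\mu\ge1$ and $\OPT\ge\max\{k,\mu\}$. The entries lie in $[0,1]$ and have mean at least $1/n$. Hence $O(n\log n)$ random entries give an estimate $\hat\mu\in[\mu/2,\mu]$ with high probability. Condition on this event and put $\beta=\max\{1,\hat\mu/k\}$. Then
\begin{equation}\label{mass}
\beta\ge1,\qquad\beta k\le\OPT,\qquad\sum_{i,v}C_{iv}\le2\beta nk.
\end{equation}

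Apply Lemma~\ref{threshold} with this $\beta$, with $\delta=\varepsilon/16$, and with $\widehat C=C$. Write $T=\beta/\kappa$, where $\kappa=12\ln n/\delta^2$. The error on sets of size at most $k$ is at most $\varepsilon\,\OPT/4$. An entry survives with probability at most $C_{iv}/T$, so at most $2\kappa nk$ entries survive in expectation. Once they are listed, decreasing threshold greedy with accuracy $\varepsilon/2$ finishes in expected time $\Ot(nk/\varepsilon^3)$.

\emph{Listing the entries.} A row with $\theta_i>1$ has no surviving entry. Divide the other rows into the groups $I_\tau=\{i:\tau<\theta_i\le2\tau\}$ for $\tau=1/2,1/4,\dots$. Since $\theta_i\ge1/(\kappa n)$, there are $O(\log n)$ groups, and
\begin{equation}\label{group}
\prob(i\in I_\tau)\le2\kappa\tau/\beta.
\end{equation}
For each $\tau$ it suffices to list all pairs with $i\in I_\tau$ and $C_{iv}\ge\tau$. Write
\[
\tau=n^{-q},\qquad k=n^\gamma,\qquad\zeta=\max\{\gamma,\ 1/5+\gamma/2\}.
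\]
We show that this takes expected time $\kappa dn^{1+\zeta+o(1)}$. The theorem then follows from Markov's inequality, at the cost of a further factor of $\log n$.

If $q\ge1-\zeta$, we scan the rows of $I_\tau$ completely. By \eqref{group}, we read at most $2\kappa n^{1+\zeta}$ entries in expectation.

Suppose that $q<1-\zeta$. Let $s_0=f^{-1}(\tau)$ and $b=-f'(s_0)/f(s_0)$. Since $\ln f$ is convex and strictly decreasing, $b>0$ and
\begin{equation}\label{tangent}
e^{b(s_0-s)}\le f(s)/\tau\qquad\text{for all }s\ge0.
\end{equation}
Define
\[
a=\frac{1-\zeta-q}{1-\gamma-q}\in(0,1].
\]
Multiply all points by $\sqrt{ab}$ and apply Lemma~\ref{filter}, with the points of $I_\tau$ as $P$, all points as $X$, and $\ell=abs_0$. Taking $s=0$ in \eqref{tangent} shows that $e^\ell\le\tau^{-a}\le n$. The lemma reports exactly the pairs that we need. By \eqref{tangent}, its expected cost is at most $dn^{o(1)}$ times
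\begin{equation}\label{three}
n\,\tau^{-5a/8}+|I_\tau|\,\tau^{-8a/5}+\sum_{i\in I_\tau}\sum_v(C_{iv}/\tau)^a.
\end{equation}

\emph{Bounding the three terms.} By concavity and \eqref{mass}, $\sum_{i,v}C_{iv}^a\le n^2(2\beta k/n)^a\le2\beta n^2(k/n)^a$. Together with \eqref{group}, this bounds the expectation of the last term of \eqref{three} by
\[
4\kappa\,n^{2-q-a(1-\gamma-q)}=4\kappa\,n^{1+\zeta}.
\]
We claim that $aq\le8\zeta/5$. Given the claim, the first term is at most $n^{1+\zeta}$. The second has expectation at most $2\kappa n^{1-q+8aq/5}\le2\kappa n^{1+3aq/5}\le2\kappa n^{1+\zeta}$.

To prove the claim, suppose first that $\gamma\ge2/5$. Then $aq\le1-\zeta\le3/5\le8\zeta/5$. If $\gamma<2/5$, put
\[
g=\zeta-\gamma\in(0,1/5],\qquad h=1-\gamma=3/5+2g,\qquad y=h-q>0.
\]
Then $\zeta=2/5-g$ and $h\ge5g$, so $2\sqrt{hg}\ge2\sqrt5\,g\ge22g/5$. Consequently
\[
aq=\frac{(y-g)(h-y)}y\le h+g-2\sqrt{hg}\le\frac35-\frac{7g}5\le\frac{16}{25}-\frac{8g}5=\frac{8\zeta}5,
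\]
where the last inequality uses $g\le1/5$.
\end{proof}

\subsection{Proof of Proposition \ref{hs}}

We use the following result \cite[Theorem 3.1]{rubinstein}. For $2\le t\le D$, there is an efficient protocol for set disjointness on a universe of size $D$ in which Merlin sends Alice $O(D\log t/t)$ bits, Alice and Bob toss $O(\log D)$ shared coins, and Bob sends Alice $O(t\log t)$ bits. If the sets are disjoint, some message of Merlin makes Alice accept with probability $1$. Otherwise she accepts with probability at most $1/2$, whatever Merlin sends.

\begin{proof}
We may assume that $\delta<\gamma$. Choose $\eta>0$ so that $(1+2\eta)\max\{\gamma,1-\delta\}<1$. Consider lists $\mathcal A$ and $\mathcal B$ of $N$ sets each, on a universe of size $D=c\log N$. Take $t$ to be a constant large enough that Merlin has at most $N^\eta$ messages. Bob then has a constant number $K$ of possible messages.

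\emph{Vectors.} Give $a\in\mathcal A$ to Bob and $b\in\mathcal B$ to Alice. Index coordinates by triples consisting of a coin outcome, a message of Bob, and a verdict. Let $p_a$ be the indicator of the triples in which the message is the one Bob sends and the verdict is ``accept''. For a message $\pi$ of Merlin, let $q_{b,\pi}$ be the indicator of the triples in which the verdict is the one Alice gives. Normalize both to unit length. Then $\langle p_a,q_{b,\pi}\rangle$ is $\nu=K^{-1/2}$ times the acceptance probability.

Let $n=\lceil N^{1+2\eta}\rceil$, $\xi=\nu/4$, and $s=\xi\nu$. Take nonnegative unit vectors $e_1,\dots,e_n$ of dimension $O(\log^2n)$ with pairwise inner products at most $\xi^2$. For example, use the normalized indicators of the graphs of distinct polynomials of degree at most $\log_2n$ over a field with at least $\xi^{-2}\log_2n$ elements.

\emph{The instance.} Given a nonempty sublist $\mathcal A'\subseteq\mathcal A$ of at most $k$ sets, we build $n$ nonnegative unit vectors. For every $b$ and $\pi$ we include the \emph{target} $(q_{b,\pi},0)$. There are $o(n)$ targets. The remaining points are \emph{copies}, divided as evenly as possible among the sets of $\mathcal A'$. If point $j$ is a copy of $a$, it equals $(\xi p_a,\sqrt{1-\xi^2}\,e_j)$. These points have three properties.
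\begin{itemize}
\item Two distinct copies have inner product at most $2\xi^2=s/2$.
\item A copy of $a$ and a target for $b$ have inner product at most $s$, and at most $s/2$ if $a\cap b\ne\emptyset$.
\item If $a\cap b=\emptyset$, one target for $b$ has inner product $s$ with all copies of $a$.
\end{itemize}
By taking a constant tensor power in the dot product case, or scaling by a constant in the Gaussian case, we make the benefit of a pair equal to $h(\langle x,y\rangle)$, where $h(z)=z^J$ or $h(z)=e^{-J(1-z)}$. Choose the constant $J$ so that $h(s/2)\le\rho h(s)/8$. The dimension remains polylogarithmic, all benefits are at most $1$, and $h(s)$ is a positive constant.

\emph{Peeling.} Suppose that every $a\in\mathcal A'$ is disjoint from some $b\in\mathcal B$. Then $\OPT\ge nh(s)/2$ for large $N$. Say that a summary $S$ \emph{resolves} $a$ if it contains a target for a set disjoint from $a$. The resolved sets can be identified in time $\Ot(k^2)$. Each set has at most $2n/|\mathcal A'|$ copies, and the targets and the points of $S$ together contribute $o(n)$. So if $S$ resolves a fraction $\lambda$ of $\mathcal A'$, then
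\[
F(S)\le o(n)+\rho nh(s)/8+2\lambda nh(s).
\]
For large $N$, a $\rho$-approximate summary must have $\lambda\ge\rho/8$.

Split $\mathcal A$ into $O(N/k)$ groups of at most $k$ sets. For each group, call the algorithm up to $O(\rho^{-1}\log N)$ times, removing the resolved sets after each call. Report a hitting set if any set remains. A hitting set is never resolved. If there is none, each call removes a $\rho/8$ fraction of its group with probability at least $2/3$, and all groups become empty with high probability.

The total time is $\Ot\big(\frac Nk(n^{1+\gamma-\delta}+k^2)\big)=\Ot(Nn^{1-\delta}+Nn^\gamma)$. By the choice of $\eta$, the exponent of $N$ is less than $2$, and it does not depend on $c$.
\end{proof}

\subsection{Proof of Lemma \ref{threshold}}

\begin{proof}
Fix $c\in\{1-\delta,1/(1-\delta)\}$ and a nonempty set $A$, and let $b_i=\max_{v\in A}C_{iv}$. Since $\psi_i$ is nondecreasing, the value of $A$ for the matrix $(\psi_i(cC_{iv}))$ is $G_c(A)=\sum_i\psi_i(cb_i)$.

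If $cb_i\ge T$, the $i$th term equals $cb_i$. Otherwise it is $T$ times a Bernoulli variable whose mean lies between $cb_i/T-1/n$ and $cb_i/T$. Hence $|\E G_c(A)-cF(A)|\le T\le\delta\beta|A|$. Apply \eqref{chernoff} to the Bernoulli variables with $\mu=\max\{cF(A),\beta|A|\}/T\ge12\delta^{-2}|A|\ln n$. This gives
\[
|G_c(A)-\E G_c(A)|\le\delta\max\{cF(A),\beta|A|\}
\]
except with probability $2n^{-4|A|}$. Summed over $A$ and both values of $c$, the failure probability is at most $8n^{-3}$. Since $c\le4/3$ and $|c-1|\le4\delta/3$, we obtain $|G_c(A)-F(A)|\le4\delta\max\{F(A),\beta|A|\}$.

It remains to check that
\[
\psi_i\big((1-\delta)C_{iv}\big)\le\psi_i(\widehat C_{iv})\le\psi_i\big(C_{iv}/(1-\delta)\big).
\]
If the left side is nonzero, then $C_{iv}\ge\theta_i$, so $\widehat C_{iv}\ge(1-\delta)C_{iv}$. If the middle term is nonzero, then $\widehat C_{iv}\ge\theta_i$, so $\widehat C_{iv}\le C_{iv}+\delta\max\{C_{iv},\widehat C_{iv}\}$, which implies $\widehat C_{iv}\le C_{iv}/(1-\delta)$. Both inequalities now follow from monotonicity. Thus $\widehat F$ lies between the two functions $G_c$.
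\end{proof}

\subsection{Proof of Lemma \ref{jump}}\label{sec-jump}

\begin{proof}
Rescale so that $L=1$, and let $X_i=b_i/u_i$. Then $\prob(X_i\ge t)=\min\{1,b_i/t\}$ for $t>0$. Note that $\phi\le\Delta$. The first inequality holds because
\[
\prob(\max_iX_i\ge1)=1-\prod_i(1-b_i)\ge1-e^{-\phi}\ge\phi(1-\phi).
\]
The second is immediate. For the third, concavity gives
\[
\sum_i\E\min\{X_i,1\}=\sum_ib_i\ln(e/b_i)\le\Delta.
\]
We split the event $\sum_iX_i\ge1$ into two cases.

Suppose that some $X_i$ is at least $1/4$. Then $X_i\ge\max\{1/4,1-R_i\}$, where $R_i=\sum_{j\ne i}X_j$ is independent of $X_i$. For a given $i$, this has probability at most
\[
\E\frac{b_i}{\max\{1/4,1-R_i\}}\le b_i\E\big(1+4\min\{R_i,1\}\big)\le b_i(1+4\Delta).
\]
So this case has probability at most $\phi(1+4\Delta)$.

Otherwise the variables $Z_i=\min\{X_i,1/4\}$ sum to at least $1$. Their means sum to at most $\Delta\le1/2$, and $\E Z_i^2\le\int_0^{1/4}2t\cdot(b_i/t)\,dt=b_i/2$. By Bennett's inequality, a sum of independent variables in $[0,a]$ with total variance at most $v$ exceeds its mean by $t$ with probability at most $(ev/(at))^{t/a}$. Taking $a=1/4$, $t=1/2$, and $v=\phi/2$ bounds this case by $(4e\phi)^2\le119\,\phi\Delta$. Adding the two cases gives the lemma.
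\end{proof}

\subsection{Proof of Lemma \ref{filter}}\label{sec-filter}

\begin{proof}
Set
\[
t=D=\lceil(\ln n)^{2/3}\rceil,\quad r=\sqrt{\ell/t},\quad\omega=\tfrac5{13},\quad\sigma^2=\tfrac12\omega(1-\omega),\quad\lambda_X=e^{5r^2/8},\quad\lambda_P=e^{8r^2/5}.
\]
Note that $r\le(\ln n)^{1/6}$, that $1/3<\sigma<1/2$, and that $\lambda_X^{1-\omega}\lambda_P^\omega=e^{r^2}$. Let $\varphi$ be the density of $N(0,\sigma^2I_D)$.

\emph{One block.} Draw a $D\times d$ matrix $G$ with independent $N(0,1/(tD))$ entries, and an independent Poisson process of unit intensity on $\mathbb R^D\times[0,\infty)$. A point $y\in X$ selects the set $S(y)$ of Poisson points $(z,h)$ with
\[
\|z-Gy\|\le r+\sqrt D\qquad\text{and}\qquad h\le\lambda_X\varphi(z-Gy).
\]
A point $x\in P$ selects $S(x)$ in the same way, with $\lambda_P$ in place of $\lambda_X$. Thus $\E|S(y)|\le\lambda_X$ and $\E|S(x)|\le\lambda_P$.

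Only heights up to $\lambda_P\varphi(0)\le\lambda_P2^D$ matter. We generate and store the process above a unit lattice cube when that cube is first inspected. Each point inspects $e^{O(D\log D)}$ cubes, so computing its set takes expected time $dn^{o(1)}$.

\emph{Collisions in one block.} Fix $G$, $x$, and $y$, and let $u=Gx-Gy$. A minimum is at most a weighted geometric mean, so
\begin{equation}\label{collide}
\E\big[|S(x)\cap S(y)|\ \big|\ G\big]\le\lambda_X^{1-\omega}\lambda_P^\omega\int\varphi(z)^{1-\omega}\varphi(z-u)^\omega\,dz=e^{r^2-\|u\|^2}.
\end{equation}

For a lower bound, suppose that $\|x-y\|^2\le\ell$. The median of a $\chi^2_D$ variable is less than $D$, so $\|u\|\le r$ with probability at least $1/2$. In that case
\[
\frac{\|\omega u\|^2}{2\sigma^2}\le\frac{5r^2}8,\qquad\frac{\|(1-\omega)u\|^2}{2\sigma^2}\le\frac{8r^2}5.
\]
Write $z=Gy+\omega u+\xi$. Expanding the squares shows that both $\lambda_X\varphi(z-Gy)$ and $\lambda_P\varphi(z-Gx)$ are at least $\varphi(\xi)e^{-|\langle\xi,u\rangle|/\sigma^2}$. By Markov's inequality for the second moments, the vectors $\xi$ with $\|\xi\|\le2\sigma\sqrt D$ and $|\langle\xi,u\rangle|\le2\sigma r$ have $\varphi$-measure at least $1/2$. For these vectors, $z$ is within $r+\sqrt D$ of both $Gx$ and $Gy$.

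The region that both points select therefore has volume at least $\frac12e^{-6r}$, and it contains a Poisson point with probability at least $\frac14e^{-6r}$. Including the choice of $G$, we get
\begin{equation}\label{hit}
\prob\big(S(x)\cap S(y)\ne\emptyset\big)\ge\tfrac18e^{-6r}.
\end{equation}

\emph{One trial.} Take $t$ independent blocks, and give each point the set of keys $S_1(\cdot)\times\dots\times S_t(\cdot)$. Store each $y\in X$ in a hash table under all of its keys. Look up each $x\in P$ under all of its keys, and compute the distance to every point found.

By independence, the expected total number of keys is at most $|X|e^{5\ell/8}+|P|e^{8\ell/5}$. Let $s=\|x-y\|^2$. By \eqref{collide} and the moment generating function of $\chi^2_{tD}$, the expected number of keys that $x$ and $y$ share is at most
\[
e^\ell\Big(1+\frac{2s}{tD}\Big)^{-tD/2}.
\]
For $s\le3\ln n$, this is at most $e^{\ell-s+s^2/(tD)}\le n^{o(1)}e^{\ell-s}$. For larger $s$, it is at most its value at $3\ln n$, which is at most $n^{-2+o(1)}$. All such pairs together contribute $n^{o(1)}$. So the expected time of one trial satisfies the bound in the lemma.

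By \eqref{hit}, a trial finds a given close pair with probability at least
\[
p_1=\big(\tfrac18e^{-6r}\big)^t\ge e^{-O((\ln n)^{5/6})}=n^{-o(1)}.
\]
After $\lceil5\ln n/p_1\rceil=n^{o(1)}$ independent trials, all close pairs have been found with probability at least $1-n^{-3}$.
\end{proof}

\end{document}
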